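# Where state-space systems have fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega and Rossmannek proved that a state-space system with a compact state space has fading memory at a generic input. We identify the inputs at which it does. If some input has finitely many solutions, they are exactly the inputs with the fewest solutions. This proves a conjecture of those authors under the hypotheses of their theorem, without which it fails. For state-affine and non-expansive systems, the dimension and the isometry type of the solution set replace the number of solutions, and fading memory also holds almost surely. The number of outputs is generically constant without compactness or distinguishability. For causal stochastic solutions, we prove generic fading memory in the information topology and show that it can fail everywhere in the weak topology. The conjecture that their number is generically constant is true for the weak, Wasserstein, and information topologies, but not for every admissible topology.

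## 1 Introduction

A reservoir computer feeds a time series into a state equation $x_t=f(x_{t-1},u_t)$ and reads its predictions off the states. For this to be reliable, inputs with a similar recent past should produce similar responses. This is the fading memory property (FMP) [4]. It is usually derived from the echo state property (ESP) [11], which asks for exactly one solution per input. Recent work on forgetting and on realization theory [3, 7, 16] also concerns systems with a unique response.

Many systems have several responses to one input [6]. Fading memory then means continuity of the set of solutions. Manjunath [13] considered a class of systems in which some input has a unique solution, and showed that continuity holds exactly at the inputs with a unique solution. For iterated function systems, closely related inputs are called weakly hyperbolic sequences [14].

The strongest general result known to us is the main theorem of Ortega and Rossmannek [15, Section 2.3]. If the sequence spaces are Polish and the state sequence space is compact, then the FMP holds on a residual set of inputs, and the number of solutions is generically constant. So is the number of outputs, provided the system "distinguishes reachable states". They also show that the FMP at an input forces the number of solutions to be minimal there. They leave four problems open.

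1. They conjecture that a constant finite number of solutions implies the FMP.
2. They conjecture that the number of causal stochastic solutions is generically constant.
3. They ask whether the causal stochastic FMP is generic.
4. They ask whether the causal stochastic ESP implies the causal stochastic FMP.

Our main result, Theorem 2.2, contains their theorem and *identifies the residual set: fading memory holds exactly where the solution set is smallest*. This applies whenever some input has finitely many solutions, and to all non-expansive systems, including finite-dimensional state-affine ones. It settles the first problem. Proposition 2.6 shows that for general systems "residual" cannot be strengthened.

The other three problems depend on the topology on input laws. All have positive answers in a version of Hellwig's information topology [2, 10], where we again identify the laws with fading memory (Theorem 3.2). The second also has a positive answer in the weak and Wasserstein topologies considered in [15] (Theorem 3.3). The third and fourth have negative answers in the weak topology. Our counterexamples are built on Tsirelson's equation, whose convex set of solutions has been studied for a fixed independent noise [1, 17].

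Sections 2 and 3 state the deterministic and stochastic results. Section 4 isolates the abstract argument common to both, and Section 5 contains the remaining proofs. Section 6 concludes, and Appendix A matches our stochastic setting with that of [15].

### Conventions

We write $\mathbb Z_-=\{\dots,-1,0\}$. Cardinalities $\#A$ and dimensions of convex sets take values in $\mathbb N_0\cup\{\infty\}$. A property is *generic* if it holds on a *residual* set, that is, a set containing a countable intersection of dense open sets. For a Polish space $Y$, the set $P(Y)$ of Borel probability measures carries the weak topology unless stated otherwise.

A set-valued map $F$ is *upper hemi-continuous* at $z$ if every open set containing $F(z)$ contains $F(z')$ for all $z'$ near $z$. It is *lower hemi-continuous* at $z$ if every open set meeting $F(z)$ meets $F(z')$ for all $z'$ near $z$. The points at which both hold form the set $D(F)$.

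## 2 Deterministic state-space systems

### 2.1 Solutions and outputs

Let $\mathcal U,\mathcal X,\mathcal Y$ be Hausdorff spaces. The shift $T$ deletes the last entry of a sequence indexed by $\mathbb Z_-$. We write $uw$ for the sequence $u$ followed by the finite word $w$, and $u^{[n]}=(u_{-n+1},\dots,u_0)$. We keep the part of the standing assumption of [15] that concerns left-infinite sequences.

**Assumption 2.1.** The sets $\mathbf U\subseteq\mathcal U^{\mathbb Z_-}$, $\mathbf X\subseteq\mathcal X^{\mathbb Z_-}$, $\mathbf Y\subseteq\mathcal Y^{\mathbb Z_-}$ are non-empty and equal to their preimages under $T$. Their topologies are at least as fine as the product topologies and make $T$ continuous. Appending an entry is continuous as a map $\mathbf U\times\mathcal U\to\mathbf U$ and as a map $\mathbf X\times\mathcal X\to\mathbf X$. Finally,
$$vu^{[n]}\to u\quad\text{for all }u,v\in\mathbf U.\tag{2.1}$$

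Fix a continuous state map $f\colon\mathcal X\times\mathcal U\to\mathcal X$ and a readout $h\colon\mathcal X\to\mathcal Y$ whose entrywise application is a continuous map $H\colon\mathbf X\to\mathbf Y$. The **solutions** and **outputs** for $u\in\mathbf U$ are
$$\mathcal S(u)=\{x\in\mathbf X: x_t=f(x_{t-1},u_t)\text{ for all }t\},\qquad \mathcal O(u)=H(\mathcal S(u)).$$
The system has the **FMP at** $u$ if $u\in D(\mathcal S)$, and it has the **FMP** if $D(\mathcal S)=\mathbf U$. The **FMP in the outputs** refers to $\mathcal O$ instead.

For a word $w$, let $\Gamma_w\colon\mathbf X\to\mathbf X$ be the continuous map that appends to $x$ the states generated from $x_0$ by the inputs $w$. Then
$$\mathcal S(uw)=\Gamma_w(\mathcal S(u)),\qquad T(\mathcal O(u))=\mathcal O(Tu).\tag{2.2}$$
We say that the **outputs do not branch** if $T$ is injective on every $\mathcal O(u)$. A system distinguishes reachable states in the sense of [15] if two outputs for one input that agree at time $-1$ also agree at time $0$. The outputs of such a system do not branch.

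The set $\mathbf X$ is dense in $\mathcal X^{\mathbb Z_-}$. Hence, if it is compact, it is the whole product with the product topology.

### 2.2 The inputs with fading memory

The system is **state-affine** if $\mathcal X$ is a compact convex subset of a finite-dimensional vector space and every $f(\cdot,a)$ is affine. Finite-dimensional quantum reservoirs are examples.

The system is **non-expansive** if every $f(\cdot,a)$ is $1$-Lipschitz for one compatible metric $\rho$ on $\mathcal X$. State-affine systems are non-expansive for the norm with unit ball $\mathcal X-\mathcal X$. For a non-expansive system, put $\rho_\infty(x,x')=\sup_t\rho(x_t,x'_t)$. Let $N_\varepsilon(u)$ be the largest number of solutions for $u$ with pairwise $\rho_\infty$-distances greater than $\varepsilon$.

**Theorem 2.2.** *Suppose $\mathbf U$ is a Baire space and $\mathbf X$ is compact and metrizable. Then $D(\mathcal S)$ is a dense $G_\delta$ set contained in $D(\mathcal O)$, and $\#\mathcal O$ is generically constant for every readout. Moreover, the following hold.*

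*(i) If $M=\min_u\#\mathcal S(u)$ is finite, then*
$$D(\mathcal S)=\{u\in\mathbf U:\#\mathcal S(u)=M\}.$$
*If the outputs do not branch, the same statement holds with $\mathcal O$ in place of $\mathcal S$.*

*(ii) If the system is state-affine, then $D(\mathcal S)$ is the set of inputs that minimize $\dim\mathcal S$.*

*(iii) If the system is non-expansive, then $D(\mathcal S)$ is the set of inputs that minimize $N_\varepsilon$ for every $\varepsilon>0$. There is a compact metric space $\Sigma$ such that $u\in D(\mathcal S)$ if and only if $(\mathcal S(u),\rho_\infty)$ is isometric to $\Sigma$. Furthermore, $\Xi(D(\mathcal S))=1$ for every stationary ergodic Borel probability measure $\Xi$ on $\mathbf U$ that is positive on non-empty open sets.*

None of these descriptions of $D(\mathcal S)$ involves the topology of $\mathbf U$. In these cases, all Baire topologies allowed by Assumption 2.1 therefore give the same notion of fading memory at each input.

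**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, if $\#\mathcal S$ is constant and finite, then the system has the FMP. If $\#\mathcal O$ is constant and finite, then it has the FMP in the outputs.*

Generic constancy does not need compactness at all.

**Proposition 2.4.** *If $\mathbf U$ and $\mathbf X$ are Polish, then $\#\mathcal S$ and $\#\mathcal O$ are generically constant.*

### 2.3 On sharpness

The first conjecture is stated in [15] without repeating the hypotheses of the theorem that precedes it. None of our three hypotheses can be omitted.

**Example 2.5.** Let $\mathcal U=\{0,1\}$ and $\Omega=\mathcal U^{\mathbb Z_-}$, and let $Q\subseteq\Omega$ consist of the sequences with finitely many ones. Take $\mathbf X=\mathcal X^{\mathbb Z_-}$, and give $\mathbf U$ and $\mathbf X$ the product topologies.

(a) *Compactness.* Let $\mathbf U=\Omega$. Let $\mathcal X$ be the topological sum of the discrete space $Q$ and the subspace $\Omega\setminus Q$, which is Polish. Put $f(v,a)=va$. Each input $u$ has exactly one solution, and it satisfies $x_0=u$. Since $Q$ and its complement are dense in $\Omega$, the FMP holds nowhere.

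(b) *Metrizability.* Use the same inputs and state map, but let $\mathcal X$ be the one-point compactification of the discrete space $\Omega$, with $f(\infty,a)=\infty$. Each input has exactly two solutions. The open set $\{x:x_0=u\}$ meets $\mathcal S(v)$ only for $v=u$, so the FMP holds nowhere.

(c) *The Baire property.* Let $\mathbf U=Q$, $\mathcal X=\{0,1\}$, and $f(x,a)=\max(x,a)$. Each input has exactly two solutions. Only the zero input has a solution with $x_0=0$, so the FMP fails there.

The next result describes all sets that can occur as $D(\mathcal S)$ over a finite alphabet.

**Proposition 2.6.** *Let $\mathcal U$ be finite, and let $\mathbf U=\mathcal U^{\mathbb Z_-}$ carry the product topology. A set $D\subseteq\mathbf U$ equals $D(\mathcal S)$ for some system with compact metrizable $\mathbf X$ if and only if it is a non-empty $G_\delta$ set with $T^{-1}(D)=D$.*

For instance, let $D$ consist of the binary sequences for which the proportion of ones in $u^{[n]}$ has limit inferior $0$ and limit superior $1$. By Birkhoff's theorem, the resulting system lacks the FMP almost surely under *every* stationary input law. The almost sure statement in Theorem 2.2(iii) thus does not extend to all systems.

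## 3 Stochastic state-space systems

**Assumption 3.1.** The space $\mathbf U$ carries the product topology and is Polish, and $\mathbf X$ is compact and metrizable. The class $\mathcal P\subseteq P(\mathbf U)$ of input laws is non-empty, satisfies $T_*^{-1}(\mathcal P)=\mathcal P$, and carries a topology at least as fine as the weak one.

Appendix A shows that this is the setting in which the last three problems of the introduction are posed. The space $\mathcal U$ is Polish, being homeomorphic to a closed set $T^{-1}(v)$. We replace $\mathbf Y$ by the compact metrizable space $H(\mathbf X)$.

A **stochastic solution** for $\Xi\in P(\mathbf U)$ is the law of a pair $(X,U)$ with $U\sim\Xi$ and $X\in\mathcal S(U)$ almost surely. The law of a pair $(X,U)$ is **causal** if, for each $n$, the variables $T^nX$ and $U$ are conditionally independent given $T^nU$. Let $\mathcal S^{\rm st}(\Xi)$ be the set of stochastic solutions and $\mathcal S^{\rm c}(\Xi)$ the set of causal ones. Let $H_*$ send the law of $(X,U)$ to that of $(H(X),U)$, and put $\mathcal O^{\rm c}(\Xi)=H_*\mathcal S^{\rm c}(\Xi)$.

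We regard these as set-valued maps on $\mathcal P$. Their values are non-empty and convex (Section 5.2), so they have one element or infinitely many, and their dimension refines this count. The **causal ESP** means that $\mathcal S^{\rm c}$ is singleton-valued, and the **causal FMP** means that $D(\mathcal S^{\rm c})=\mathcal P$.

### 3.1 Generic causal fading memory

For $U\sim\Xi$, let $\kappa_n(T^nU)$ be the conditional law of $U^{[n]}$ given $T^nU$. Put
$$I_n(\Xi)=\operatorname{Law}\big(T^nU,\kappa_n(T^nU)\big)\in P\big(\mathbf U\times P(\mathcal U^n)\big).$$
The **information topology** is the coarsest topology that makes $I_n$ continuous for every $n\geq1$. This is Hellwig's definition [10], [2, Section 1.3], transferred to left-infinite time. By Lemma 5.1, it is at least as fine as the weak topology and makes $P(\mathbf U)$ Polish.

**Theorem 3.2.** *Let $\mathcal P$ carry the information topology. Then $\mathcal S^{\rm c}$ and $\mathcal O^{\rm c}$ are upper hemi-continuous. In particular, the causal ESP implies the causal FMP, and likewise in the outputs. If $\mathcal P$ is a Baire space, then also the following hold.*

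*(i) The sets $D(\mathcal S^{\rm c})\subseteq D(\mathcal O^{\rm c})$ are residual, and $\dim\mathcal S^{\rm c}$ and $\dim\mathcal O^{\rm c}$ are generically constant.*

*(ii) If $m=\min_{\mathcal P}\dim\mathcal S^{\rm c}$ is finite, then $D(\mathcal S^{\rm c})=\{\Xi\in\mathcal P:\dim\mathcal S^{\rm c}(\Xi)=m\}$. If the outputs do not branch, the same statement holds for $\mathcal O^{\rm c}$.*

### 3.2 Weak and Wasserstein topologies

The topology of $\mathcal P$ is of **transport type** if there is a compatible metric $d$ on $\mathbf U$ with the following property. Whenever Borel maps $\theta_k\colon\mathbf U\to\mathbf U$ converge $d$-uniformly to the identity, and $\Xi$ and all $(\theta_k)_*\Xi$ lie in $\mathcal P$, we have $(\theta_k)_*\Xi\to\Xi$. The weak topology and all Wasserstein topologies are of this type.

**Theorem 3.3.** *Suppose the topology of $\mathcal P$ is of transport type.*

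*(i) We have $D(\mathcal S^{\rm st})=\{\Xi\in\mathcal P:\Xi(D(\mathcal S))=1\}$, and this set is residual.*

*(ii) For generic $\Xi$, every stochastic solution is causal. For every readout, $\#\mathcal O^{\rm c}$ is generically constant. Its generic value is $1$ if the generic value of $\#\mathcal O$ is $1$, and it is $\infty$ otherwise. Taking the identity readout gives the same for $\#\mathcal S^{\rm c}$.*

Part (i) identifies the residual set in the stochastic theorem of [15, Section 3.1] in the present setting. Part (ii) proves the second conjecture for these topologies, without its distinguishability hypothesis.

### 3.3 On Tsirelson's equation

For $\beta\in P(\mathcal U^n)$, let $\Xi\cdot\beta$ be the law of $UW$ with independent $U\sim\Xi$ and $W\sim\beta$. Let $\Xi^{[n]}$ be the law of $U^{[n]}$. The topologies admitted in [15, Section 3.2] satisfy
$$\Xi'\cdot\Xi^{[n]}\to\Xi\quad\text{for all }\Xi,\Xi'\in\mathcal P.\tag{3.1}$$
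The examples below use that $\#\mathcal S^{\rm c}(\Xi)=\#\mathcal S^{\rm c}(T_*\Xi)$, which is Lemma 5.2(a).

**Example 3.4.** Let $\mathcal X=\mathcal U=\mathbb Z/2\mathbb Z$ and $f(x,a)=x+a$, with full sequence spaces and $\mathcal P=P(\mathbf U)$. Each input has two solutions. The law $\Xi^*$ of independent fair bits has only one causal solution, as is classical [1, 17]. Indeed, causality makes $U_t$ independent of the earlier states. Hence $X$ consists of independent fair bits, and $X$ determines $U$.

The laws $\Xi^*\cdot\Xi^{[n]}$ also have one causal solution each, and they are dense in the information topology by Lemma 5.1. Every point of lower hemi-continuity therefore has one causal solution. By Theorems 3.2 and 3.3, the generic value of $\#\mathcal S^{\rm c}$ is $1$ in the information topology and $\infty$ in the weak topology.

(a) *In the weak topology, the causal FMP holds at no law.* Suppose $\Xi\in D(\mathcal S^{\rm c})$. As just seen, $\Xi$ has one causal solution. Flipping all states preserves it, so $X_0$ is a fair bit. By Theorem 3.3(ii), there are laws arbitrarily close to $\Xi$ for which the stochastic solution with $X_0=0$ is causal. This contradicts upper hemi-continuity.

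(b) *The second conjecture fails for some admissible topology.* Give $\{\Xi:\Xi(u_0=1)\ge1/2\}$ the information topology and its complement the weak topology. Let $\mathcal P$ be their topological sum, which is Polish. It satisfies (3.1), because $\Xi'\cdot\Xi^{[n]}$ lies in the same summand as $\Xi$. Yet $\#\mathcal S^{\rm c}$ is generically $1$ on the open set $\{\Xi(u_0=1)>1/2\}$ and generically $\infty$ on the open set $\{\Xi(u_0=1)<1/2\}$.

**Example 3.5.** *In the weak topology, the causal ESP does not imply the causal FMP.* Add an input letter $r$ with $f(x,r)=0$. Let $\mathcal P$ consist of all laws with exactly one causal solution. Then $T_*^{-1}(\mathcal P)=\mathcal P$, the causal ESP holds, and $\Xi^*\in\mathcal P$. For $U\sim\Xi^*$, let $\Xi_n$ be the law of
$$(\dots,r,r,\;U_{-n+1}+\dots+U_0,\;U_{-n+1},\dots,U_0).$$
Such an input has exactly one solution, and it satisfies $x_0=0$. Thus $\Xi_n\in\mathcal P$. Although $\Xi_n\to\Xi^*$ weakly, the causal solutions do not converge to the one for $\Xi^*$, under which $X_0$ is a fair bit.

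## 4 On abstract set-valued maps

Let $Z$ be a non-empty Baire space and $K\subseteq\ell^2$ be compact. Let $F\colon Z\to2^K$ have non-empty values and a closed graph $E\subseteq Z\times K$. Equivalently, $F$ is upper hemi-continuous with non-empty compact values.

Fort's theorem [9] says that an upper hemi-continuous map into the non-empty compact subsets of a metric space is continuous on a residual set. The set $D(F)$ is the set of continuity points for the Hausdorff metric, so it is a dense $G_\delta$ set. This is also the source of genericity in [15].

We treat two cases together. In the **counting case**, $|A|=\#A$. In the **affine case**, the values of $F$ are convex and $|A|=\dim A$. Distinctness and affine independence of finitely many points survive small perturbations. Therefore,
$$z\in D(F),\ k\in\mathbb N_0,\ k\le|F(z)|\quad\Longrightarrow\quad |F|\ge k\text{ near }z.\tag{4.1}$$

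**Definition 4.1.** A **transition** is a pair of continuous maps $g\colon Z\to Z$ and $G\colon E\to K$ such that $G(z,\cdot)$ maps $F(z)$ onto $F(g(z))$ for every $z$. In the affine case, $G(z,\cdot)$ must be affine. We call $F$ **self-similar** if for every $z\in Z$ and every non-empty open $V\subseteq Z$ there is a transition with $g(z)\in V$.

**Theorem 4.2.** *Let $F$ be self-similar and $m=\min_z|F(z)|$. Then $|F|=m$ on $D(F)$. If $m$ is finite, then $D(F)=\{z:|F(z)|=m\}$.*

The first assertion adapts the counting argument of [15, Section 4.2]. The converse is the new part.

*Proof.* Transitions do not increase $|F|$, so $\{|F|=m\}$ is dense. The first assertion follows from (4.1).

Now let $|F(z)|=m<\infty$, and fix $z^*\in D(F)$. Choose a net of transitions $(g_j,G_j)$ with $g_j(z)\to z^*$. After passing to a subnet, $G_j(z,\cdot)$ converges uniformly on $F(z)$ to a map $B$. In the counting case this holds because $F(z)$ is finite and $K$ is compact. In the affine case it suffices to have convergence at $m+1$ affinely independent points, since barycentric coordinates are bounded on $F(z)$, and then $B$ is affine. As $E$ is closed, $B(F(z))\subseteq F(z^*)$.

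Suppose $z\notin D(F)$. Then there are an open set $W$ meeting $F(z)$ and a net $z_i\to z$ with $F(z_i)\cap W=\emptyset$. The set $L=F(z)\setminus W$ is a compact proper subset of $F(z)$. We claim that $F(z^*)\subseteq B(L)$.

Let $\eta\in F(z^*)$ and $\varepsilon>0$. By lower hemi-continuity, $z^*$ has an open neighborhood $V$ on which all values of $F$ meet the $\varepsilon$-ball around $\eta$. Fix $j$ with $g_j(z)\in V$ and $\sup\|G_j(z,\cdot)-B\|<\varepsilon$. Eventually $g_j(z_i)\in V$, so there are $\xi_i\in F(z_i)$ with $\|G_j(z_i,\xi_i)-\eta\|<\varepsilon$. A cluster point $\xi$ of $(\xi_i)$ lies in $L$ and satisfies $\|G_j(z,\xi)-\eta\|\le\varepsilon$. Hence $\|B(\xi)-\eta\|\le2\varepsilon$. Since $B(L)$ is compact, the claim follows.

Thus $B(L)=B(F(z))=F(z^*)$. Because $|F(z^*)|=|F(z)|$ is finite, $B$ is injective. This forces $L=F(z)$, a contradiction. ∎

To handle readouts, let $\Lambda$ be a continuous map from $\bigcup_zF(z)$ into a compact subset of $\ell^2$. In the affine case, let it be affine on each $F(z)$. Then $F'=\Lambda\circ F$ satisfies the assumptions of this section, and $D(F)\subseteq D(F')$.

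**Lemma 4.3.** *Let $(g,G)$ be a transition of $F$ such that $\Lambda G(z,\xi)$ depends only on $(z,\Lambda\xi)$. Then $G'(z,\Lambda\xi)=\Lambda G(z,\xi)$ defines a transition $(g,G')$ of $F'$.*

*Proof.* Only continuity needs an argument. Let $(z_i,\Lambda\xi_i)\to(z,\eta)$ with $\xi_i\in F(z_i)$. Every subnet has a further subnet along which $\xi_i\to\xi\in F(z)$. Then $\Lambda\xi=\eta$, and $\Lambda G(z_i,\xi_i)\to\Lambda G(z,\xi)=G'(z,\eta)$ along it. ∎

**Lemma 4.4.** *Let $\theta\colon Z\to Z$ be continuous, with $\bigcup_n\theta^{-n}(V)$ dense for every non-empty open $V$. If $|F(\theta(z))|\le|F(z)|$ for all $z$, then $|F|$ is generically constant.*

*Proof.* Let $s=\sup_{D(F)}|F|$, and let $k\le s$ be finite. By (4.1), $|F|\ge k$ on some non-empty open $V$, and hence on the dense open set $\bigcup_n\theta^{-n}(V)$. Intersecting these sets over $k$ and with $D(F)$ gives a residual set on which $|F|=s$. ∎

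## 5 Proofs of the results on state-space systems

### 5.1 Proofs for deterministic systems

*Proof of Theorem 2.2.* Embed the compact metrizable spaces $\mathbf X$ and $H(\mathbf X)$ in $\ell^2$. The graph of $\mathcal S$ is closed. The set $\mathcal S(u)=\bigcap_n\Gamma_{u^{[n]}}(\mathbf X)$ is a nested intersection of non-empty compact sets, so it is non-empty. Hence $D(\mathcal S)$ is a dense $G_\delta$ set contained in $D(\mathcal O)$. By (2.1) and (2.2), Lemma 4.4 applies to $\mathcal O$ with $\theta=T$, so $\#\mathcal O$ is generically constant.

(i) Every word $w$ gives a transition $g(u)=uw$, $G(u,x)=\Gamma_w(x)$. By (2.1), $\mathcal S$ is self-similar, and Theorem 4.2 applies. If $w$ has length $n$, then $T^nH\Gamma_w(x)=H(x)$. Hence, if the outputs do not branch, $H\Gamma_w(x)\in\mathcal O(uw)$ is determined by $u$ and $H(x)$. By Lemma 4.3, $\mathcal O$ is then self-similar too.

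(ii) Use the affine embedding $x\mapsto(2^tx_t)_t$ of $\mathbf X$. The sets $\mathcal S(u)$ are convex and the maps $\Gamma_w$ are affine. By Theorem 4.2, it remains to show that $\dim\mathcal S(u)$ is finite.

Let $x^0,\dots,x^k\in\mathcal S(u)$ be affinely independent, and put
$$A_t=\Big\{c\in\mathbb R^{k+1}:\sum_ic_i=0,\ \sum_ic_ix^i_t=0\Big\}.$$
These subspaces satisfy $A_{t-1}\subseteq A_t$ and $\bigcap_tA_t=\{0\}$. Thus some $A_t$ is trivial, and $k\le\dim\mathcal X$.

(iii) The map $R(u)=\{x_0:x\in\mathcal S(u)\}$ is upper hemi-continuous. The states at time $-n$ of the solutions for $u$ form the set $R(T^nu)$. For $A\subseteq\mathcal X$, let $q_\varepsilon(A)$ be the largest number of points of $A$ with pairwise distances greater than $\varepsilon$.

For two solutions for one input, $\rho(x_t,x'_t)$ increases to $\rho_\infty(x,x')$ as $t\to-\infty$. Hence $T\colon\mathcal S(u)\to\mathcal S(Tu)$ is an isometry, and
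$$q_\varepsilon(R(T^nu))\uparrow N_\varepsilon(u)=N_\varepsilon(Tu)\le q_\varepsilon(\mathcal X)<\infty.\tag{5.1}$$
Since the inequalities defining $N_\varepsilon$ are strict, $N_{\varepsilon+2\delta}(u)=N_\varepsilon(u)$ for all sufficiently small $\delta>0$.

*Step 1: points of $D(\mathcal S)$ are minimizers.* Let $u^*\in D(\mathcal S)$, $v\in\mathbf U$, and $k=N_\varepsilon(u^*)$. Choose $k$ solutions for $u^*$ and a time $t$ at which they are pairwise more than $\varepsilon$ apart. By (2.1) and lower hemi-continuity, $vu^{*[n]}$ has $k$ solutions with the same property for some $n>-t$. By non-expansiveness, they are also more than $\varepsilon$ apart at time $-n$, when they lie in $R(v)$. Thus
$$N_\varepsilon(u^*)\le q_\varepsilon(R(v))\le N_\varepsilon(v).\tag{5.2}$$
Write $m_\varepsilon=N_\varepsilon(u^*)=\min N_\varepsilon$.

*Step 2: minimizers lie in $D(\mathcal S)$.* Let $N_\varepsilon(u)=m_\varepsilon$ for all $\varepsilon$. Suppose $R$ is not lower hemi-continuous at $u$. Then there are $\xi\in R(u)$ and $\varepsilon>0$ such that every neighborhood of $u$ contains some $v$ with $\rho(\xi,R(v))\ge2\varepsilon$. Choose $0<\delta<\varepsilon$ with $m_{\varepsilon+2\delta}=m_\varepsilon$. Choose such a $v$ with $R(v)$ inside the open $\delta$-neighborhood of $R(u)$.

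By (5.2), $R(v)$ contains $m_\varepsilon$ points that are pairwise more than $\varepsilon+2\delta$ apart. Move each into $R(u)$ by less than $\delta$, and add the point $\xi$. This gives $q_\varepsilon(R(u))\ge m_\varepsilon+1$, contradicting (5.1).

The same argument applies to every $T^nu$, so $R$ is lower hemi-continuous at each of these inputs. The entries $x_{-n},\dots,x_0$ of a solution are continuous functions of $x_{-n}$ and the last $n$ inputs. As $\mathbf X$ has the product topology, $\mathcal S$ is lower hemi-continuous at $u$.

*Step 3: the isometry type.* The space $(\mathcal S(u),\rho_\infty)$ is complete, and it is totally bounded by (5.1). Hence it is compact. Let $u,u^*\in D(\mathcal S)$. The map $\Gamma_{u^{*[n]}}$ sends $\mathcal S(u)$ isometrically onto $\mathcal S(uu^{*[n]})$.

Metrize $\mathbf X$ by $\sup_t2^t\rho(x_t,x_t')\le\rho_\infty(x,x')$. By the Arzelà–Ascoli theorem, a subsequence of these maps converges uniformly in this metric to a map $B$. The image of $B$ is the Hausdorff limit of $\mathcal S(uu^{*[n]})$, which is $\mathcal S(u^*)$. Taking limits entry by entry shows that $B$ is $1$-Lipschitz for $\rho_\infty$.

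By symmetry, there is a $1$-Lipschitz surjection $B'\colon\mathcal S(u^*)\to\mathcal S(u)$. A $1$-Lipschitz surjection of a compact metric space onto itself is an isometry [5, Theorem 1.6.15]. So $B'B$ is an isometry, and hence so is $B$. Take $\Sigma=(\mathcal S(u^*),\rho_\infty)$. Conversely, an input whose solution set is isometric to $\Sigma$ minimizes every $N_\varepsilon$, and Step 2 applies.

*Step 4: full measure.* Fix $u^*\in D(\mathcal S)$. For $\delta>0$, the inputs $v$ with $R(v)$ inside the open $\delta$-neighborhood of $R(u^*)$ form a non-empty open set. On it, $q_{\varepsilon+2\delta}(R(v))\le q_\varepsilon(R(u^*))\le m_\varepsilon$ for all $\varepsilon$. By ergodicity, for almost every $u$, the orbit $(T^nu)_n$ visits this set infinitely often for every rational $\delta$. Then (5.1) gives $N_{\varepsilon+2\delta}(u)\le m_\varepsilon$. Let $\delta\to0$ and apply Step 2. ∎

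*Proof of Corollary 2.3.* If $\#\mathcal O$ is constant and finite, the surjections $T\colon\mathcal O(u)\to\mathcal O(Tu)$ are injective. Both claims now follow from Theorem 2.2(i). ∎

*Proof of Proposition 2.4.* We follow the usual proof of the topological zero–one law. The set $A_k=\{u:\#\mathcal O(u)\ge k\}$ is the projection of a Borel subset of $\mathbf U\times\mathbf X^k$. It therefore has the Baire property [12, Theorem 21.6]. If it is not meager, then $V\setminus A_k$ is meager for some non-empty open $V$.

The map $u\mapsto(Tu,u_0)$ is a homeomorphism onto $\mathbf U\times\mathcal U$. Hence $T$ is continuous and open, and preimages of meager sets under $T$ are meager. By (2.2), $T^{-1}(A_k)\subseteq A_k$. So $A_k$ contains the dense open set $\bigcup_nT^{-n}(V)$ up to a meager set. Thus each $A_k$ is meager or residual, and $\#\mathcal O$ is generically constant. For $\mathcal S$, take the identity readout. ∎

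*Proof of Proposition 2.6.* By Theorem 2.2, $D(\mathcal S)$ is a non-empty $G_\delta$ set. For $a\in\mathcal U$, the map $v\mapsto va$ is a homeomorphism onto an open set, and $\Gamma_a$ is an embedding. By (2.2), $va\in D(\mathcal S)$ if and only if $v\in D(\mathcal S)$.

Conversely, write $\mathbf U\setminus D=\bigcup_{k\geq1}C_k$ with compact sets $C_k$. Let $\mathcal X$ be the one-point compactification of the topological sum of the blocks $C_k\times\{(k,t)\}$, where $k\ge1$ and $t\le0$. It is compact and metrizable. Put
$$f((v,k,t),a)=(v,k,t+1)\quad\text{if }t<0\text{ and }v_{t+1}=a,$$
and let $f=\infty$ in all other cases. The map $f(\cdot,a)$ is continuous on each block. It is continuous at $\infty$ because the preimage of a block lies in a single block.

The constant sequence $\infty$ is a solution for every input. For $u\in C_k$, a second solution is $x_t=(u,k,t)$. On the other hand, suppose a solution for $u$ has an entry $x_s=(v,k,t)$. Tracing it backwards gives $T^{-s}u=T^{-t}v$, so $u\notin D$. Thus $\#\mathcal S(u)=1$ exactly for $u\in D$, and Theorem 2.2(i) gives $D(\mathcal S)=D$. ∎

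### 5.2 Proofs for the information topology

For a Polish space $Y$, choose continuous functions $\psi_j\colon Y\to[0,1]$ whose integrals determine weak convergence. Then
$$\mu\mapsto\Big(2^{-j}\int\psi_j\,d\mu\Big)_{j\geq1}\tag{5.3}$$
embeds $P(Y)$ affinely and homeomorphically into a compact subset of $\ell^2$. We use these embeddings to apply Section 4. The Polishness in the next lemma and the limit argument in Lemma 5.2(b) adapt ideas known for a finite time horizon [2, 8].

**Lemma 5.1.** *The information topology on $P(\mathbf U)$ is Polish, is at least as fine as the weak topology, and satisfies (3.1). The maps $T_*$ and $\Xi\mapsto\Xi\cdot\beta$ are continuous for it.*

*Proof.* The map $b_n(\vartheta)=\int\delta_v\cdot p\;d\vartheta(v,p)$ is weakly continuous, and $b_n\circ I_n$ is the identity. So the information topology is at least as fine as the weak one.

The image of the embedding $(I_n)_n$ consists of the sequences $(\vartheta_n)_n$ for which all $b_n(\vartheta_n)$ agree and each $\vartheta_n$ is concentrated on the graph of a Borel map. The first condition is closed. For the second, embed $P(\mathcal U^n)$ by (5.3) and put
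$$\Delta(\vartheta)=\inf_\chi\int\|p-\chi(v)\|^2\,d\vartheta(v,p),$$
where $\chi\colon\mathbf U\to\ell^2$ ranges over bounded continuous maps. These are dense in $L^2$, so $\Delta(\vartheta)$ is the mean conditional variance of $p$ given $v$. It vanishes exactly when $\vartheta$ is concentrated on a graph. As $\Delta$ is upper semicontinuous, its zero set is a $G_\delta$. The image is therefore a $G_\delta$ subset of a Polish space, and hence Polish.

For (3.1), take independent $U'\sim\Xi'$ and $U\sim\Xi$. For $n>m$, the measure $I_m(\Xi'\cdot\Xi^{[n]})$ is the law of
$$\Big(T^m(U'U^{[n]}),\ \operatorname{Law}\big(U^{[m]}\mid U_{-n+1},\dots,U_{-m}\big)\Big).$$
By martingale convergence, this pair tends almost surely to $(T^mU,\kappa_m(T^mU))$.

Next, $I_m(T_*\Xi)$ is obtained from $I_{m+1}(\Xi)$ by taking a marginal of the second component, which is a continuous operation.

Finally, let $\beta\in P(\mathcal U^n)$. For $m>n$, the measure $I_m(\Xi\cdot\beta)$ is the image of $I_{m-n}(\Xi)$ under $(v,p)\mapsto(v,p\otimes\beta)$. For $m\le n$, it is the image of $\Xi\otimes\lambda$ under $(v,w,p)\mapsto(vw,p)$. Here $\lambda$ is the joint law under $\beta$ of the first $n-m$ letters and of the conditional law of the remaining letters given these. Both expressions are continuous in $\Xi$. ∎

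The law of $(X,U)$ is causal if and only if
$$\mathbb E\big[\psi(T^nX,T^nU)\,\phi(U^{[n]})\big]=\mathbb E\Big[\psi(T^nX,T^nU)\int\phi\,d\kappa_n(T^nU)\Big]\tag{5.4}$$
for all $n$ and all bounded continuous $\psi,\phi$. For a fixed input law, this condition is linear in the joint law. So $\mathcal S^{\rm c}(\Xi)$ is convex, as is $\mathcal S^{\rm st}(\Xi)$.

**Lemma 5.2.** *Let $\Xi\in P(\mathbf U)$.*

*(a) The map $T_*\colon\mathcal S^{\rm c}(\Xi)\to\mathcal S^{\rm c}(T_*\Xi)$ is an affine bijection.*

*(b) Let $\mu_k\in P(\mathbf X\times\mathbf U)$ have input marginals $\Xi_k$ that converge weakly to $\Xi$. Then a subsequence converges to a law $\mu$ with input marginal $\Xi$. If all $\mu_k$ are stochastic solutions, so is $\mu$. If all $\mu_k$ are causal and $\Xi_k\to\Xi$ in the information topology, then $\mu$ is causal.*

*(c) The set $\mathcal S^{\rm c}(\Xi)$ is non-empty.*

*Proof.* (a) The shift of a causal solution is a causal solution. Conversely, let $(X',U')$ realize an element of $\mathcal S^{\rm c}(T_*\Xi)$. Draw $A$ with conditional law $\kappa_1(U')$ given $(X',U')$, and put $(X,U)=(\Gamma_A(X'),U'A)$. By (5.4) with $n=1$, this is the only possible preimage. It is a stochastic solution for $\Xi$. It is causal because, for $n\ge1$ and bounded Borel $\psi$,
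$$\mathbb E[\psi(T^nX)\mid U]=\mathbb E[\psi(T^{n-1}X')\mid U']=\mathbb E[\psi(T^nX)\mid T^nU].$$

(b) The subsequence exists by Prokhorov's theorem, since $\mathbf X$ is compact. The second claim holds because the graph of $\mathcal S$ is closed.

For the third, consider along the subsequence the laws of $(T^nX,T^nU,\kappa^k_n(T^nU))$ under $\mu_k$, where $\kappa_n^k$ belongs to $\Xi_k$. They are tight, because their marginals converge. Any cluster point has marginal $T^n_*\mu$ on the first two coordinates and $I_n(\Xi)$ on the last two. Since $I_n(\Xi)$ is concentrated on the graph of $\kappa_n$, the cluster point is the law of $(T^nX,T^nU,\kappa_n(T^nU))$ under $\mu$. Hence both sides of (5.4) pass to the limit.

(c) Fix $x\in\mathbf X$, and let $U\sim\Xi$. The law of $(\Gamma_{U^{[n]}}(x),U)$ is causal, because each state is a function of the inputs up to its time. It satisfies the state equation at all times $t>-n$. By (b), a subsequence converges to a causal law, and this law satisfies the equation at all times. ∎

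*Proof of Theorem 3.2.* The space $\mathcal P$ is metrizable. By Lemma 5.2, under the embedding (5.3) the map $\mathcal S^{\rm c}$ has non-empty values and a closed graph. So it is upper hemi-continuous, as is $\mathcal O^{\rm c}=H_*\mathcal S^{\rm c}$. For singleton-valued maps, this is continuity.

Now let $\mathcal P$ be a Baire space. We use the affine case of Section 4.

(i) Residuality follows from Fort's theorem. By Lemma 5.2(a), $T_*$ maps $\mathcal O^{\rm c}(\Xi)$ affinely onto $\mathcal O^{\rm c}(T_*\Xi)$, and likewise for $\mathcal S^{\rm c}$. By Lemma 5.1, we may apply Lemma 4.4 with $\theta=T_*$.

(ii) For $\beta\in P(\mathcal U^n)$, put $g(\Xi)=\Xi\cdot\beta$. This continuous map preserves $\mathcal P$, since $T_*^ng(\Xi)=\Xi$. Let $G(\mu)$ be the law of $(\Gamma_W(X),UW)$, where $(X,U)\sim\mu$ and $W\sim\beta$ are independent. The map $G$ is affine and weakly continuous.

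Let $\nu\in\mathcal S^{\rm c}(g(\Xi))$. By (5.4), under $\nu$ the last $n$ inputs are independent of all earlier states and inputs. Hence $\nu=G(T^n_*\nu)$. By Lemma 5.2(a), $G$ therefore maps $\mathcal S^{\rm c}(\Xi)$ onto $\mathcal S^{\rm c}(g(\Xi))$. So $(g,G)$ is a transition. By (3.1), $\mathcal S^{\rm c}$ is self-similar, and Theorem 4.2 applies.

If the outputs do not branch, then $J(y,u)=(T^ny,u)$ is injective on the closed graph of $\mathcal O$. The Lusin–Souslin theorem [12, Corollary 15.2] says that an injective Borel map between standard Borel spaces is a Borel isomorphism onto its image. So a law on that graph is determined by its image under $J$. The image of $H_*G(\mu)$ is the law of $(H(X),UW)$, which depends only on $H_*\mu$. By Lemma 4.3, $\mathcal O^{\rm c}$ is self-similar as well. ∎

### 5.3 Proofs for topologies of transport type

Let $d$ be the metric in the definition of transport type.

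**Lemma 5.3.** *Let a compact set $C\subseteq\mathbf U$ be covered by open balls $B_1,\dots,B_r$ of radius $\varepsilon$, and let $V_i\subseteq B_i$ be non-empty open sets. Then there is a Borel map $\theta\colon\mathbf U\to\mathbf U$ that is the identity outside $C$, maps $C$ into $\bigcup_iV_i$, moves no point by more than $2\varepsilon$, and satisfies $\theta_*\mathcal P\subseteq\mathcal P$.*

*Proof.* There are words $w_i$ of a common length $n$ such that every input ending in $w_i$ lies in $V_i$. For $u\in C$, put $\theta(u)=(T^nu)w_i$, where $i$ is the least index with $u\in B_i$. Since $T^n\theta=T^n$ and $T_*^{-1}(\mathcal P)=\mathcal P$, the map $\theta_*$ preserves $\mathcal P$. ∎

It is known that processes can be weakly approximated by processes whose future is determined early [2, Section 1.1]. The next lemma shows that such processes are generic here.

**Lemma 5.4.** *Let $A\subseteq\mathbf U$ be residual. A generic $\Xi\in\mathcal P$ is concentrated on a Borel subset of $A$ on which every $T^k$ is injective.*

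*Proof.* We may assume that $\mathcal U$ has at least two points. Choose disjoint non-empty open sets $O,O'\subseteq\mathcal U$, and decreasing dense open sets $A_m\subseteq\mathbf U$ with $\bigcap_mA_m\subseteq A$. Let $\mathcal A_m$ be the set of $\Xi\in\mathcal P$ for which there are finitely many open sets $V_i\subseteq A_m$ such that
$$\operatorname{diam}V_i\le2^{-m},\qquad\text{the sets }T^m(V_i)\text{ are pairwise disjoint},\qquad\Xi\Big(\bigcup_iV_i\Big)>1-2^{-m}.$$
This set is open by the portmanteau theorem.

To see that it is dense, take $\Xi\in\mathcal P$ and a compact $C$ with $\Xi(C)>1-2^{-m}$. Cover $C$ by open balls $B_1,\dots,B_r$ of radius $\varepsilon<2^{-m-1}$. For some $n\ge m$, each $B_i\cap A_m$ contains a non-empty open cylinder that restricts only the last $n$ entries. Define $V_i$ by adding the restrictions $u_{-n-i}\in O$, and $u_{-n-j}\in O'$ for all other $j\in\{1,\dots,r\}$. These sets are non-empty, and their images under $T^m$ are pairwise disjoint. The map $\theta$ from Lemma 5.3 satisfies $\theta_*\Xi\in\mathcal A_m$, and $\theta_*\Xi\to\Xi$ as $\varepsilon\to0$.

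Now let $\Xi\in\bigcap_m\mathcal A_m$, with corresponding sets $V_i^m$. By the Borel–Cantelli lemma, $B=\liminf_m\bigcup_iV^m_i$ has full measure. It is contained in $A$. Suppose $u,v\in B$ and $T^ku=T^kv$. For all large $m$ we have $T^mu=T^mv$, so $u$ and $v$ lie in the same $V_i^m$. Hence $u=v$. ∎

*Proof of Theorem 3.3.* The map $\mathcal S$ is upper hemi-continuous, and hence Borel. By the Kuratowski–Ryll-Nardzewski theorem [12, Theorem 12.13], there are Borel maps $\sigma_j\colon\mathbf U\to\mathbf X$ such that $\{\sigma_j(u):j\geq1\}$ is a dense subset of $\mathcal S(u)$ for every $u$.

(ii) Let $N$ be the generic value of $\#\mathcal O$, and apply Lemma 5.4 with $A=\{\#\mathcal O=N\}$. For generic $\Xi$ and $U\sim\Xi$, the Lusin–Souslin theorem shows that $U$ is almost surely a Borel function of $T^kU$, for every $k$. So every joint law with input marginal $\Xi$ is causal.

If $N=1$, the input determines the output almost surely, and $\#\mathcal O^{\rm c}(\Xi)=1$. If $N\ge2$, there are $i,j$ with $H\sigma_i(U)\ne H\sigma_j(U)$ with positive probability. The laws of $(H\sigma_i(U),U)$ and $(H\sigma_j(U),U)$ are then distinct elements of the convex set $\mathcal O^{\rm c}(\Xi)$, which is therefore infinite.

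(i) The set $\{\Xi:\Xi(D(\mathcal S))=1\}$ is residual by Lemma 5.4. By Lemma 5.2(b), $\mathcal S^{\rm st}$ has a closed graph under the embedding (5.3), so only lower hemi-continuity is at issue. For bounded continuous $\psi$, put $\bar\psi(u)=\max_{x\in\mathcal S(u)}\psi(x,u)$. Selecting the first $\sigma_j(u)$ that nearly attains this maximum shows that
$$s_\psi(\Xi):=\max_{\mu\in\mathcal S^{\rm st}(\Xi)}\int\psi\,d\mu=\int\bar\psi\,d\Xi.$$

Suppose $\Xi(D(\mathcal S))=1$. Then each $\bar\psi$ is continuous $\Xi$-almost everywhere, so each $s_\psi$ is continuous at $\Xi$. Suppose lower hemi-continuity failed at $\Xi$. By compactness of the hyperspace, along some net $\Xi_i\to\Xi$ the sets $\mathcal S^{\rm st}(\Xi_i)$ would converge in the Hausdorff metric to a compact convex proper subset $L$ of $\mathcal S^{\rm st}(\Xi)$. A linear functional on $\ell^2$ strictly separates some element of $\mathcal S^{\rm st}(\Xi)$ from $L$. By (5.3), it is integration against a bounded continuous $\psi$. This gives $\lim_is_\psi(\Xi_i)<s_\psi(\Xi)$, a contradiction.

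Suppose instead that $\Xi(D(\mathcal S))<1$. For $x\in\mathbf X$, the function $e_x(u)=\operatorname{dist}(x,\mathcal S(u))$ is lower semicontinuous. The complement of $D(\mathcal S)$ is covered by the sets
$$\{e_x\le c\}\cap\overline{\{e_x>2c\}},$$
where $x$ runs through a countable dense set and $c$ through the positive rationals. One of them contains a compact set $C$ with $\Xi(C)>0$.

Apply Lemma 5.3 to balls centered in $C$ and to $V_i=B_i\cap\{e_x>2c\}$. This gives laws $\Xi_k\to\Xi$ in $\mathcal P$ with
$$\int e_x\,d\Xi_k\ge\int e_x\,d\Xi+c\,\Xi(C).$$
For $\psi(x',u)=-\operatorname{dist}(x,x')$, this reads $s_\psi(\Xi_k)\le s_\psi(\Xi)-c\,\Xi(C)$. Hence $\mathcal S^{\rm st}$ is not lower hemi-continuous at $\Xi$. ∎

## 6 Conclusion

Fading memory holds exactly where the solution set is smallest, provided its size can be measured by a finite cardinality, a finite dimension, or the packing numbers of a non-expansive system. The same principle governs causal stochastic solutions in the information topology. In the weak and Wasserstein topologies, causality is generically no restriction at all, and this determines the generic number of causal solutions.

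We have no size criterion for systems that expand distances and have infinitely many solutions for every input. Finding one for smooth systems on connected state spaces is a natural next problem.

## Appendix A: Classes of joint laws

In [15, Section 3.2], the space $\mathbf X$ is only assumed Polish. Solutions are taken from a class $\mathcal Q\subseteq P(\mathbf X\times\mathbf U)$ with $T_*^{-1}(\mathcal Q)=\mathcal Q$, whose topology is at least as fine as the weak one. The marginal map $\pi\colon\mathcal Q\to\mathcal P$ is continuous and surjective. The open problems assume that it is proper, that is, closed with compact fibers.

**Lemma A.1.** *The map $\pi$ is proper if and only if $\mathbf X$ is compact, $\mathcal Q$ consists of all laws with input marginal in $\mathcal P$, and the topology of $\mathcal Q$ is generated by the weak topology and $\pi$.*

*Proof.* We use that $\pi$ is proper exactly when every net $(\mu_i)$ with $\pi(\mu_i)\to\Xi$ has a cluster point in $\pi^{-1}(\Xi)$. For compact $\mathbf X$, the marginal map $P(\mathbf X\times\mathbf U)\to P(\mathbf U)$ is proper by Prokhorov's theorem. This gives sufficiency.

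Suppose $\pi$ is proper. Let $\Xi\in\mathcal P$, and let $\mu$ be any law on $\mathcal X^{\mathbb Z_-}\times\mathbf U$ with input marginal $\Xi$. The space $\mathcal X$ is Polish, being homeomorphic to a closed set $T^{-1}(x)$. So we can realize $\mu$ and some $\mu'\in\pi^{-1}(\Xi)$ as $(X,U)$ and $(X',U)$ on one probability space.

The law of $((T^nX')X^{[n]},U)$ has the same image under $T_*^n$ as $\mu'$, so it lies in $\pi^{-1}(\Xi)$. These laws converge to $\mu$ on $\mathcal X^{\mathbb Z_-}\times\mathbf U$. The fiber is compact, so it contains $\mu$. In particular, the state marginals of the fiber form a weakly compact, hence tight, set that contains all point masses. Thus $\mathbf X$ is compact.

Finally, let $\mu_i\to\mu$ weakly and $\pi(\mu_i)\to\pi(\mu)$. Every subnet has a cluster point in $\mathcal Q$, which must be $\mu$. Hence $\mu_i\to\mu$ in $\mathcal Q$. ∎

The solution sets of [15] are therefore the ones used in Section 3. As they are compact, hemi-continuity in $\mathcal Q$ agrees with ours. Conversely, Examples 3.4 and 3.5 satisfy the assumptions of [15] with this choice of $\mathcal Q$ and with weak topologies on the auxiliary classes of laws used there. In Example 3.4, $\mathcal Q$ is Polish, being homeomorphic to a closed subset of $P(\mathbf X\times\mathbf U)\times\mathcal P$.
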